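# ORACLE-COMPLEXITY OF SMOOTH HYPOMONOTONE VARIATIONAL INEQUALITIES AND THE RANGE OF OPTIMALITY OF THE NEWTON PROXIMAL EXTRAGRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton proximal extragradient (NPE) method of Monteiro and Svaiter is now known to be suboptimal for monotone variational inequalities. Its analysis, however, hardly uses monotonicity, and we ask how much monotonicity is needed to beat it. We consider maps whose Jacobian is $L$-Lipschitz and has symmetric part bounded below by $-mI$. For every $m\in[0,\infty]$ and all small tolerances, we determine up to absolute constants the dimension-free number of evaluations of the map and its Jacobian needed for two tasks. The first is to find an ergodic certificate of accuracy $\varepsilon$ on a bounded set. The second is to find a point with residual $\rho$ when a Minty solution exists. The exact NPE method is optimal for the first task when $m\ge L^{2/3}\varepsilon^{1/3}$ and for the second when $m\ge (L\rho)^{1/2}$. A variant with prolonged steps is optimal for all $m$. The lower bounds hold for randomized methods.

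**Key words.** complexity, lower bounds, extragradient, variational inequality, hypomonotone operator, Minty solution, Newton methods

**AMS subject classifications.** 90C60, 90C33, 47H05, 65K15, 68Q25

## 1. Introduction.

The variational inequality (VI) defined by a map $F$ and a closed convex set $C$ is the inclusion $0\in F(x)+N_C(x)$. For monotone $F$ with $L$-Lipschitz Jacobian, Monteiro and Svaiter [7] analyzed the NPE method as a large-step instance of the hybrid proximal extragradient (HPE) method of Solodov and Svaiter [10]. If $D$ bounds the initial distance to a solution, the method reaches a pointwise residual $\rho$ in $O(LD^2/\rho)$ iterations and an ergodic accuracy $\varepsilon$ in $O((LD^3/\varepsilon)^{2/3})$ iterations.

The exponent $2/3$ was for some time thought to be the best possible; see [1, 5]. In 2026, however, H. Zhang et al. [13], X. Zhang et al. [14], and Jiang and Yoon [4] showed that the optimal exponent for monotone problems is $2/5$, even for the residual. The upper bound in [14] has no logarithmic factor, and [4, 13] contain lower bounds with no restriction on the form of the iterations.

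These faster methods apply monotonicity to pairs of iterates, which the analysis of the NPE method does not need to do. Its pointwise bound only requires a *Minty solution*, that is, a point $z\in C$ with $\langle F(y),y-z\rangle\ge0$ for all $y\in C$. Lin and Jordan [5] proved such a bound for a related method. Its ergodic bound comes from a probability measure $\pi$ on the iterates for which

$$\operatorname{gap}(\pi):=\max_{z\in C}\int\langle F(y),y-z\rangle\,d\pi(y)\tag{1}$$

is small, and on a bounded set this requires only smoothness. Such measures are the accuracy certificates of Nemirovski, Onn, and Rothblum [9]. For nonmonotone maps they are studied in [12] as solutions of expected VIs, and in concave games they give approximate coarse correlated equilibria.

It is therefore natural to ask how much monotonicity is needed to improve on the two bounds of [7]. We measure the lack of monotonicity by a constant $m\in[0,\infty]$ such that $\langle F'(x)h,h\rangle\ge-m\|h\|^2$. We count evaluations of $(F,F')$ at points of $C$, in the worst case over all dimensions. If $C$ lies within distance $D$ of the initial point, we show that the complexity of reaching $\operatorname{gap}(\pi)\le\varepsilon$ is of order

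$$\min\left\{\left(\frac{LD^3}{\varepsilon}\right)^{2/5}\left(1+\frac{mD^2}{\varepsilon}\right)^{2/5},\ \left(\frac{LD^3}{\varepsilon}\right)^{2/3}\right\}.\tag{2}$$

If a Minty solution lies within distance $D$ of the initial point, the complexity of reaching the residual $\rho$ is of order

$$\min\left\{\left(\frac{LD^2}{\rho}\right)^{2/5}\left(1+\frac{mD}{\rho}\right)^{6/5},\ \frac{LD^2}{\rho}\right\}.\tag{3}$$

Both statements hold up to absolute constants once $LD^3/\varepsilon$, respectively $LD^2/\rho$, exceeds an absolute constant. Thus the monotone complexity persists while $m=O(\varepsilon/D^2)$, respectively $m=O(\rho/D)$, and deteriorates beyond that point. For every fixed $m>0$, both bounds of the NPE method are optimal at all sufficiently small tolerances.

The main contribution is the lower bound. To our knowledge, the best lower bounds previously available for general methods on these classes were those inherited from the monotone case. Our construction rests on the fact that the successive increments of the running maximum of a vector form a monotone map, which can be smoothed with constants independent of the dimension. It also uses two known devices: a maximum of staggered coordinates, as in Nemirovski [8], and randomly rotated chains, as in [2, 11].

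As upper bounds, the second terms in (2) and (3) are essentially in [5, 7], and the case $m=0$ is in [14] for compact $C$. In between, we combine proximal regularization of a hypomonotone map, used for first-order methods in [6], with the idea from [4, 14] of linearizing at an extrapolated point. We give a short self-contained analysis with no logarithmic loss.

Section 2 states the two problems and some facts on approximate proximal steps. Section 3 proves the upper bounds and section 4 the lower bounds. One smoothness estimate is left to the appendix.

**Notation.** We work in a Euclidean space $\mathbb E$. The normal cone operator of $C$ is $N_C$, the projection onto $C$ is $P_C$, and $t_+=\max\{t,0\}$. The linearization of a map $F$ at $x$ is $F_x(y)=F(x)+F'(x)(y-x)$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2. The two problems and approximate proximal steps.

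This section has two subsections. The first fixes the model of computation, and the second studies the pairs from which HPE steps are built.

### 2.1. The problems and the oracle.

Let $C\subseteq\mathbb E$ be closed and convex, let $x_0\in C$, and let $F$ be differentiable on a neighborhood of $C$. For some $L>0$ and $m\in[0,\infty]$ we assume:

(C.1) $\|F'(x)-F'(y)\|\le L\|x-y\|$ for all $x,y\in C$;

(C.2) $\langle F'(x)h,h\rangle\ge-m\|h\|^2$ for all $x\in C$ and $h\in\mathbb E$.

Condition (C.2) is void for $m=\infty$. Put $T=F+N_C$. For finite $m$, integration along a segment gives

$$\langle v-v',y-y'\rangle\ge-m\|y-y'\|^2\qquad\forall v\in T(y),\ v'\in T(y').\tag{4}$$

We consider an ergodic problem and a pointwise problem.

**(E)** Assuming that $\|z-x_0\|\le D$ for all $z\in C$, find a probability measure $\pi$ on $C$ with $\operatorname{gap}(\pi)\le\varepsilon$.

**(P)** Assuming that some Minty solution $z$ satisfies $\|z-x_0\|\le D$, find $y\in C$ with $\operatorname{dist}(0,T(y))\le\rho$.

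A method knows $C,x_0,L,m,D$, and the tolerance. An *oracle call* at $y\in C$ returns $F(y)$ and $F'(y)$. The queries and the output are measurable functions of the previous answers and of a random seed. The output may involve points that were never queried.

The *complexity* of a problem is the least number of calls with which, in every dimension, some method solves each instance with probability at least $1/2$. Other computations are not counted.

### 2.2. Admissible pairs.

As in [7, Lemma 3.2], condition (C.1) and the nonexpansiveness of $P_C$ give

$$\|F(y)-F_{x'}(y)\|\le\frac L2\|y-x\|^2\qquad\forall y\in C,\ x\in\mathbb E,\ x'=P_C(x).\tag{5}$$

DEFINITION 2.1. *Given $\mu>0$, the pair $(y,v)$ is $\mu$-admissible at $x$ if*

$$v\in T(y),\qquad\|v+\mu(y-x)\|\le\frac\mu2\|y-x\|.$$

This is the HPE error criterion with stepsize $1/\mu$, tolerance $1/2$, and no enlargement. It implies

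$$\|v\|\le\frac{3\mu}2\|y-x\|,\qquad\langle v,y-x\rangle\le-\frac\mu2\|y-x\|^2.\tag{6}$$

The next lemma shows that the exact NPE step exists without monotonicity.

LEMMA 2.2. *Let $x\in\mathbb E$ and $x'=P_C(x)$. There exists $y\in C$ such that*

$$0\in F_{x'}(y)+L\|y-x\|(y-x)+N_C(y).\tag{7}$$

*If $y=x$, then $0\in T(x)$. Otherwise $(y,v)$ is $\mu$-admissible at $x$, where*

$$\mu=L\|y-x\|,\qquad v=F(y)-F_{x'}(y)-\mu(y-x).\tag{8}$$

*Proof.* The single-valued part of (7) is continuous, and its inner product with $y-x'$ grows cubically as $\|y\|\to\infty$. A VI with a continuous coercive map on a nonempty closed convex set has a solution [3, section 2.2]. The other claims follow from (5) and (7). ∎

The following result replaces the monotonicity of the step length in the stepsize, which is used in [7, section 4].

LEMMA 2.3. *Let $(y,v)$ be $\mu$-admissible at $x$, with $\mu\ge4m$ and $a:=\|y-x\|>0$. Let $0<\mu'\le\mu$ and $v'\in T(y')$. Then:*

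(a) *if $(y',v')$ is $\mu'$-admissible at $x$, then $\|y'-x\|>a/20$;*

(b) *if $\|v'+\mu'(y'-x)\|\le\mu'a/40$, then $(y',v')$ is $\mu'$-admissible at $x$.*

*Proof.* Suppose that $\|y'-x\|\le a/20$. Then $\|y-y'\|\le21a/20$, and under either hypothesis $\|v'\|\le3\mu a/40$. By (4) and (6),

$$-\frac14\left(\frac{21}{20}\right)^2\le\frac{\langle v-v',y-y'\rangle}{\mu a^2}\le-\frac12+\frac3{40}+\frac3{40}\cdot\frac{21}{20}.$$

The left side exceeds $-0.28$ and the right side is below $-0.34$, a contradiction. So $\|y'-x\|>a/20$ in both cases, which proves (a) and (b). ∎

## 3. A prolonged Newton proximal extragradient method.

The method of this section computes an NPE step and, if the stepsize is below a given threshold, doubles it repeatedly. Subsection 3.1 describes one doubling, and subsection 3.2 analyzes the whole method.

### 3.1. Doubling the stepsize.

The procedure below takes short proximal steps on a strongly monotone operator. Each step linearizes the operator at the projected explicit Euler point.

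**Doubling Procedure:**

**Input:** a $\tilde\mu$-admissible pair $(y,v)$ at $x$ with $a:=\|y-x\|>0$, and $\mu\in[\tilde\mu/2,\tilde\mu]$ with $\mu\ge4m$.

(0) Set $G=F+\mu(\cdot-x)$, $g=v+\mu(y-x)$, $\nu=\lceil(La/\mu)^{2/5}\rceil$, and $t_0=1/(2\mu\nu)$.

(1) Execute Advance$(t_0)$ a total of $24\nu$ times.

(2) Output $(y,\,g-\mu(y-x))$.

**end**

**Advance$(t)$**, acting on the current pair $(y,g)$:

(1) Set $p=y-tg$ and $p'=P_C(p)$. Find $y^+$ such that $u:=(y-y^+)/t\in(G_{p'}+N_C)(y^+)$.

(2) If $tL\|y^+-p\|\le1$, *accept*: replace $(y,g)$ by $(y^+,g^+)$, where $g^+=u+G(y^+)-G_{p'}(y^+)$.

(3) Otherwise *reject*: execute Advance$(t/2)$ twice.

**end**

Both $G+N_C$ and $G_{p'}+N_C$ are $(3\mu/4)$-strongly monotone. In particular, $y^+$ exists and is unique. The inclusion $g\in(G+N_C)(y)$ holds throughout, and (5) holds with $G$ in place of $F$.

LEMMA 3.1. *In an accepted call, let $e=\|g-u\|$. Then $\|g^+-u\|\le e/2$ and*

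$$\|g^+\|^2\le\|g\|^2-\frac32\mu t\|u\|^2-\frac34e^2\le\left(1-\frac34\mu t\right)\|g\|^2.\tag{9}$$

*Proof.* Since $y^+-p=t(g-u)$, the first claim follows from (5) and the acceptance test. Strong monotonicity gives $\langle g^+-g,u\rangle\le-\frac34\mu t\|u\|^2$. The first inequality in (9) now follows from the identity

$$\|g^+\|^2-\|g\|^2=2\langle g^+-g,u\rangle+\|g^+-u\|^2-\|g-u\|^2.$$

The second follows from $\mu t\le1/2$ and $\|g\|^2\le2\|u\|^2+2e^2$. ∎

LEMMA 3.2. *A call Advance$(t)$ with $t^2L\|g\|\le2/5$ is accepted. If a call Advance$(t)$ is rejected and both its subcalls are accepted, with values $e_1,e_2$ of $e$, then*

$$16L^2t^4(e_1^2+e_2^2)>1.\tag{10}$$

*Proof.* We first show that the call is accepted whenever some pair with $\hat g\in(G+N_C)(\hat y)$ and some $\delta$ satisfy

$$\|\hat y-p\|\le\delta,\qquad\|\hat y+t\hat g-y\|\le\delta,\qquad tL\delta\le2/5.\tag{11}$$

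The vector $\hat u=\hat g-G(\hat y)+G_{p'}(\hat y)$ belongs to $(G_{p'}+N_C)(\hat y)$, and $\|\hat u-\hat g\|\le L\delta^2/2$. The resolvent of $G_{p'}+N_C$ is nonexpansive, so

$$\|y^+-\hat y\|\le\|y-\hat y-t\hat u\|\le\delta+tL\delta^2/2.$$

Hence $tL\|y^+-p\|\le2tL\delta+(tL\delta)^2/2\le1$, as required.

The choice $(\hat y,\hat g)=(y,g)$ and $\delta=t\|g\|$ proves the first claim. For the second, let $(y_i,g_i,u_i)$, $i=1,2$, be produced by the two subcalls. Then

$$y_2-p=\frac t2[(g-u_1)+(g-u_2)],\qquad y_2+tg_2-y=\frac t2[(g_2-u_1)+(g_2-u_2)].$$

By Lemma 3.1, these vectors have norms at most $\frac t2(\frac52e_1+e_2)$ and $\frac t2(\frac12e_1+2e_2)$. Both are at most $\delta:=\frac32t(e_1^2+e_2^2)^{1/2}$. Since the call was rejected, the last condition in (11) fails, and this implies (10). ∎

PROPOSITION 3.3. *The doubling procedure outputs a $\mu$-admissible pair at $x$ and makes at most $72\nu$ oracle calls.*

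*Proof.* Initially $\|g\|\le(3\tilde\mu/2-\mu)a\le2\mu a$. By (9), $\|g\|$ never increases, so the recursion has finite depth by Lemma 3.2. The accepted values of $t$ sum to $24\nu t_0=12/\mu$. Hence the final $g$ satisfies

$$\|g\|\le2\mu a\exp(-9/2)\le\mu a/40,$$

and Lemma 2.3(b) shows that the output is $\mu$-admissible.

Call a rejected call *minimal* if both its subcalls are accepted. Every rejected call is minimal or is an ancestor of a minimal one. A minimal call with $t=2^{-j}t_0$ has $j$ ancestors, and (10) gives

$$j+1\le16^j<16L^2t_0^4(e_1^2+e_2^2).$$

Distinct minimal calls have distinct subcalls. By (9), the sum of $e^2$ over all accepted calls is at most $\frac43(2\mu a)^2$. The number of rejected calls is therefore at most

$$16L^2t_0^4\cdot\frac{16}3\mu^2a^2=\frac{16}{3\nu^4}\left(\frac{La}\mu\right)^2\le6\nu.$$

So Advance is executed at most $24\nu+12\nu$ times, with at most two oracle calls each time. ∎

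### 3.2. The method and its complexity.

We can now state the method.

**Prolonged NPE Method:**

(0) Let $x_0\in C$ and $\bar\mu\in(0,\infty]$ with $\bar\mu\ge4m$ be given, and set $k=1$.

(1) Compute $y$ from (7) with $x=x_{k-1}$. If $y=x$, **stop**. Otherwise define $\mu$ and $v$ by (8).

(2) While $\mu>\bar\mu$, replace $\mu$ by $\max\{\mu/2,\bar\mu\}$ and use the doubling procedure to make $(y,v)$ admissible for the new $\mu$.

(3) Set $(y_k,v_k,\lambda_k)=(y,v,1/\mu)$ and $x_k=x_{k-1}-\lambda_kv_k$. Increase $k$ by one and return to step 1.

**end**

Two comments are in order. First, for $\bar\mu=\infty$ step 2 is void, and we recover the exact NPE method with the stepsize rule $\lambda_k\|y_k-x_{k-1}\|=1/L$. Second, a stop in step 1 gives an exact solution of the VI, which solves (P) and, viewed as a point mass, solves (E). We disregard this case below.

Let $a_k=\|y_k-x_{k-1}\|$ and $\Lambda_k=\sum_{i\le k}\lambda_i$. Let $\pi_k$ be the measure that gives mass $\lambda_i/\Lambda_k$ to $y_i$ for $i\le k$.

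LEMMA 3.4. *Iteration $k$ makes $O(1+(La_k/\bar\mu)^{2/5})$ oracle calls, and*

$$1/\lambda_k\le\min\{\bar\mu,\,20La_k\}.\tag{12}$$

*Moreover, for every $z\in C$,*

$$2\sum_{i=1}^k\lambda_i\langle F(y_i),y_i-z\rangle+\frac34\sum_{i=1}^ka_i^2+\|x_k-z\|^2\le\|x_0-z\|^2.\tag{13}$$

*Proof.* The first two claims are clear if step 2 is void. Otherwise let $\mu_0>\dots>\mu_J=\bar\mu$ be the successive values of $\mu$. By Lemma 2.3(a), each of the corresponding admissible pairs satisfies $0<\|y-x_{k-1}\|<20a_k$. In particular $\mu_0<20La_k$, which proves (12).

By Proposition 3.3, the $j$th doubling costs at most $144(20La_k/\mu_j)^{2/5}$ calls. Since $\mu_j\ge2^{J-1-j}\bar\mu$, these costs sum to $O((La_k/\bar\mu)^{2/5})$.

For (13), sum the usual HPE identity

$$\|x_{i-1}-z\|^2-\|x_i-z\|^2=2\lambda_i\langle v_i,y_i-z\rangle+a_i^2-\|y_i-x_i\|^2.$$

Here $\|y_i-x_i\|\le a_i/2$ by admissibility, and $\langle v_i-F(y_i),y_i-z\rangle\ge0$ because $v_i-F(y_i)\in N_C(y_i)$. ∎

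We use the following abbreviations in the rest of the paper:

$$\begin{aligned}&\text{for (E):}&&K=LD^3/\varepsilon,&&M=mD^2/\varepsilon,&&\kappa=\min\{1+M,K^{2/3}\};\\&\text{for (P):}&&K=LD^2/\rho,&&M=mD/\rho,&&\kappa=\min\{(1+M)^2,K\}.\end{aligned}\tag{14}$$

The quantities (2) and (3) then equal $(K\kappa)^{2/5}$ and $K^{2/5}\kappa^{3/5}$, respectively.

THEOREM 3.5. *Assume* (C.1), (C.2), *and $K\ge1$.*

(a) *With $\bar\mu=4m+\varepsilon/D^2$, the prolonged NPE method solves* (E) *in $O((K\kappa)^{2/5})$ oracle calls.*

(b) *With $\bar\mu=4m+\rho/D$, it solves* (P) *in $O(K^{2/5}\kappa^{3/5})$ oracle calls.*

*Proof.* If $\sum_{i\le k}a_i^2=O(D^2)$, then Lemma 3.4 and Hölder's inequality bound the cost of $k$ iterations by

$$O\big(k+(LD/\bar\mu)^{2/5}k^{4/5}\big).\tag{15}$$

(a) Suppose that $\operatorname{gap}(\pi_k)>\varepsilon$. Using (13) at a maximizer $z$ in (1), we get

$$\Lambda_k\le\frac{D^2}{2\varepsilon},\qquad\sum_{i\le k}a_i^2\le\frac43D^2,\qquad a_{k+1}\le\|y_{k+1}-z\|+\|z-x_k\|\le3D.$$

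On the other hand, (12) and Hölder's inequality give

$$\Lambda_k\ge\frac k{\bar\mu},\qquad\Lambda_k\ge\frac1{20L}\sum_{i\le k}\frac1{a_i}\ge\frac{k^{3/2}}{24LD}.$$

Thus $k=O(\kappa)$. As $a_1\le D$, the first index $k$ with $\operatorname{gap}(\pi_k)\le\varepsilon$ satisfies $k=O(\kappa)$ and $\sum_{i\le k}a_i^2\le11D^2$. The claim follows from (15), because $LD/\bar\mu\le K/\kappa$ and $\kappa\le(K\kappa)^{2/5}$.

(b) Using (13) at the Minty solution, we get $\sum_{i\le k}a_i^2\le4D^2/3$ for every $k$. Choose $i\le k$ with $a_i^2\le4D^2/(3k)$. By (6) and (12),

$$\|v_i\|\le\min\big\{\sqrt3\,\bar\mu D/\sqrt k,\ 40LD^2/k\big\}.$$

So $k=O(\kappa)$ iterations suffice. The claim follows from (15), because $LD/\bar\mu\le K/\sqrt\kappa$ and $\kappa\le K$. ∎

## 4. Lower bounds.

Theorem 3.5 suggests that a hard instance should consist of about $\kappa$ hard monotone problems that can only be solved one after another. The difficulty is to keep a Minty solution while most of these problems are still at rest.

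Indeed, suppose that a differentiable map $\Gamma$ on $\mathbb R^n$ has a Minty solution $z$ and that $\Gamma(0)=0$. Then the origin minimizes $\langle\Gamma(x),x-z\rangle$, so $\Gamma'(0)^Tz=0$. This rules out, as a resting block with $z\neq0$, any chain $\Gamma_i(x)=x_i-\phi(x_{i-1})$ in which $\phi$ vanishes near zero.

Subsection 4.1 constructs a monotone block that vanishes on a whole orthant. Subsection 4.2 links copies of it, and subsection 4.3 derives the lower bounds.

### 4.1. A smooth record map.

For $w\in\mathbb R^n$, $t\ge0$, and $0\le k\le n$, put

$$S_k(t)=\sum_{l\le k}(w_l-t)_+^2,\qquad V_k(w)=\int_0^\infty\big[1-(1-S_k(t))_+^3\big]\,dt.$$

The function $V_k$ is a smoothed version of $\max\{0,w_1,\dots,w_k\}$. Define the *record map* $R:\mathbb R^n\to\mathbb R^n$ by

$$R_k(w)=V_k(w)-V_{k-1}(w)=\int_0^\infty\big[(1-S_{k-1}(t))_+^3-(1-S_k(t))_+^3\big]\,dt.\tag{16}$$

LEMMA 4.1. *The record map has the following properties:*

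(a) *$R_k(w)$ is nonnegative and depends only on $w_1,\dots,w_k$; it vanishes if $w_k\le0$ or if $w_k\le w_l-1$ for some $l<k$;*

(b) *with $\omega=(\max_kw_k-1)_+$, we have $\sum_kR_k(w)\ge\omega$ and $\langle R(w),w\rangle\ge\omega^2/2$;*

(c) *$R$ is continuously differentiable and monotone;*

(d) *$R'$ is $60$-Lipschitz.*

*Proof.* The integrand in (16) is nonnegative. It vanishes if $t\ge w_k$ or $S_{k-1}(t)\ge1$. This gives (a).

The sum of the $n$ integrands is $1-(1-S_n(t))_+^3$, which equals $1$ for $0\le t<\omega$. Also, $w_k>t$ wherever the $k$th integrand is nonzero. This gives (b).

To prove (c), differentiate under the integral to get

$$\partial_lV_k(w)=6\int_0^\infty(1-S_k(t))_+^2\,(w_l-t)_+\,dt\qquad(l\le k),\tag{17}$$

while $\partial_lV_k=0$ for $l>k$. Since $S_k\ge S_{k-1}$, the off-diagonal entries of $R'(w)$ are nonpositive. Its $l$th column sums to $\partial_lV_n(w)\ge0$. Next,

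$$\sum_l\partial_lV_k(w)=\int_0^\infty\frac d{dt}(1-S_k(t))_+^3\,dt=1-(1-S_k(0))_+^3$$

is nondecreasing in $k$, so the row sums of $R'(w)$ are nonnegative too. Hence $R'(w)+R'(w)^T$ is diagonally dominant with nonnegative diagonal, and is therefore positive semidefinite.

Part (d) is proved in the appendix. ∎

### 4.2. A chain of record maps.

Fix positive integers $B$ and $n$, and let $q=Bn$. To each $x\in\mathbb R^q$ we attach the *levels*

$$\xi_0=6n,\qquad\xi_i=\begin{cases}x_i/\sqrt n&\text{if $n$ divides $i$},\\x_i&\text{otherwise}\end{cases}\quad(1\le i\le q),$$

and we write $s_j=\xi_{jn}$ for $0\le j\le B$. Define $w^1,\dots,w^B\in\mathbb R^n$ by

$$w^j_k=s_{j-1}-\xi_{(j-1)n+k}-2k.$$

In particular, $w^j_n=s_{j-1}-s_j-2n$. The map $x\mapsto(w^1,\dots,w^B)$ is affine. Its linear part $A$ is the difference of two maps of norm at most one, because $ns_j^2=x_{jn}^2$ for $j\ge1$. Thus $\|A\|\le2$.

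Choose a continuously differentiable $\beta:\mathbb R\to[0,1]$ such that

$$\beta=1\ \text{ on }(-\infty,-1]\cup[1,5],\qquad\beta=0\ \text{ on }[-\tfrac12,\tfrac12]\cup[6,\infty),$$

with $|\beta'|\le4$ and $\beta'$ $16$-Lipschitz. A piecewise quadratic function will do. Put $\beta_j=\beta(s_j/n)$ for $1\le j<B$, and $\beta_B=0$. With $\mathbf e_i$ the $i$th unit vector, define

$$\Gamma(x)=A^T\big(R(w^1),\dots,R(w^B)\big)-\sqrt n\sum_{j=1}^B\beta_j\mathbf e_{jn}.\tag{18}$$

Let $z\in\mathbb R^q$ be the point whose levels all equal $6n$. Then $\|z\|^2\le72Bn^3$. Let $\Pi_i$ be the projection onto the first $i$ coordinates.

LEMMA 4.2. *The following statements hold:*

(a) *$\Gamma'$ is $500$-Lipschitz, and $\Gamma$ satisfies* (C.2) *on $\mathbb R^q$ with constant $4/n$, or with constant $0$ if $B=1$;*

(b) *if $1\le i\le q$ and $|x_l|\le1/2$ for all $l\ge i$, then $\Gamma(x)=\Pi_i\Gamma(\Pi_ix)$.*

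*Proof.* By Lemma 4.1, the first term of (18) is monotone and its Jacobian has Lipschitz constant at most $60\|A\|^3\le480$. The second term is absent if $B=1$. Otherwise its Jacobian is diagonal, with nonzero entries of the form $-\beta'(s_j/n)/n$, and is $16$-Lipschitz. This proves (a).

For (b), write $i=(j-1)n+k$ with $1\le k\le n$. For $k<l\le n$ we have

$$w^j_l\le w^j_k+1-2(l-k)\le w^j_k-1.$$

For $j'>j$, all entries of $w^{j'}$ are negative. By Lemma 4.1(a), the vector $(R(w^1),\dots,R(w^B))$ is supported on its first $i$ entries, and these depend only on $x_1,\dots,x_i$.

The matrix $A$ is lower triangular, so multiplication by $A^T$ preserves both properties. Also $\beta_{j'}=0$ whenever $j'n\ge i$. The same reasoning applies to $\Pi_ix$, and (b) follows. ∎

The next lemma shows that neither problem can be solved without moving the last coordinate.

LEMMA 4.3. *We have $\langle\Gamma(x),x-z\rangle\ge0$ for all $x\in\mathbb R^q$. If $|x_q|\le1/2$, then*

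$$\langle\Gamma(x),x-z\rangle\ge n^2/2,\qquad\|\Gamma(x)\|>\sqrt n/6.$$

*Proof.* At the point $z$, all entries of the vectors $w^j$ are negative. Since $R\ge0$, it follows that

$$\langle\Gamma(x),x-z\rangle\ge\sum_{j=1}^B\langle R(w^j),w^j\rangle+n\sum_{j=1}^B\beta_j(6n-s_j).\tag{19}$$

Every term on the right is nonnegative, by Lemma 4.1(b) and the choice of $\beta$.

Now let $|x_q|\le1/2$, so that $|s_B|<n$. Let $p\ge1$ be the first index with $s_p\le5n$. Either $\beta_p=1$ or $|s_p|<n$. Since $s_{p-1}>5n$, we conclude that

$$\beta_p=1\qquad\text{or}\qquad w^p_n>2n.\tag{20}$$

In the first case (19) contains a term of size at least $n^2$. In the second it contains a term of size at least $(2n-1)^2/2$. This proves the first bound.

For the second bound, put $Q_j=\sum_kR_k(w^j)$ for $j\le B$, and $Q_{B+1}=0$. The components of (18) are

$$\Gamma_{(j-1)n+k}(x)=-R_k(w^j)\quad(k<n),\qquad\sqrt n\,\Gamma_{jn}(x)=Q_{j+1}-R_n(w^j)-n\beta_j.$$

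Suppose that $\|\Gamma(x)\|\le\sqrt n/6$. The first formula and the Cauchy–Schwarz inequality give $R_n(w^j)\ge Q_j-n/6$. Together with the second formula and Lemma 4.1(a), this yields, for $1\le j\le B$,

$$Q_{j+1}\ge Q_j+n\beta_j-n/3,\tag{21}$$

$$Q_j>n/6\ \Longrightarrow\ w^j_n>0\ \Longrightarrow\ s_j<s_{j-1}-2n.\tag{22}$$

By (20) and Lemma 4.1(b), $Q_p+n\beta_p\ge n$. Hence $Q_{p+1}\ge2n/3$.

We show by induction that $Q_j\ge n/3$ for $p<j\le B+1$. Suppose that this holds for the indices $p+1,\dots,j$, where $j\le B$. By (22), the levels $s_p,\dots,s_j$ are at most $5n$ and decrease by more than $2n$ at each step. At most one of them lies in $(-n,n)$, so at most one of $\beta_{p+1},\dots,\beta_j$ differs from $1$. Summing (21) gives $Q_{j+1}\ge Q_{p+1}-n/3\ge n/3$.

The induction gives $Q_{B+1}\ge n/3$, which contradicts $Q_{B+1}=0$. ∎

### 4.3. The lower complexity bounds.

We now scale the chain and rotate it at random. Let $c=1/4000$.

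PROPOSITION 4.4. *Let $B,n$ be positive integers and let $\theta>0$. Assume that*

$$\theta B^{1/2}n^{5/2}\le cLD,\qquad\text{and that}\qquad\theta\le m\ \text{ or }\ B=1.\tag{23}$$

*Let $C$ be the ball of radius $D$ centered at $x_0=0$ in $\mathbb R^d$, with $d$ sufficiently large. Consider any randomized method making fewer than $Bn$ oracle calls. Then there is a map $F$ satisfying* (C.1) *and* (C.2), *with a Minty solution in $C$, for which the output $\pi$, respectively $y$, satisfies*

$$\operatorname{gap}(\pi)>\frac{c\,\theta D^2}B,\qquad\text{respectively}\qquad\operatorname{dist}(0,T(y))>\frac{c\,\theta D}{\sqrt B},$$

*with probability greater than $1/2$.*

*Proof.* Let $U$ be a $d\times q$ matrix with orthonormal columns $u_1,\dots,u_q$. Define

$$r=\frac D{18B^{1/2}n^{3/2}},\qquad F(y)=\frac{\theta nr}4\,U\,\Gamma(U^Ty/r),\qquad\hat z=rUz.$$

By Lemma 4.2(a), $F'$ has Lipschitz constant at most $2250\,\theta B^{1/2}n^{5/2}/D\le L$. By the same lemma and (23), $F$ satisfies (C.2). Moreover $\|\hat z\|\le D/2$, and $\hat z$ is a Minty solution by Lemma 4.3.

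Call $y\in C$ *unfinished* if $|\langle u_q,y\rangle|<r/2$. For such a point, Lemma 4.3 gives

$$\langle F(y),y-\hat z\rangle\ge\frac{\theta D^2}{2592B},\qquad\|F(y)\|>\frac{\theta D}{432\sqrt B}.\tag{24}$$

We also have

$$\|F(y)\|\le4\operatorname{dist}(0,T(y))\qquad\forall y\in C.\tag{25}$$

Indeed, every $v\in T(y)$ has the form $F(y)+\tau y$ with $\tau\ge0$, where $\|y\|=D$ if $\tau>0$. The Minty property gives $\tau D^2/2\le\langle v,y-\hat z\rangle\le3D\|v\|/2$. Hence $\|\tau y\|\le3\|v\|$, which proves (25).

Regard an output point as a point mass. By (24), (25), and the Minty property, both conclusions hold whenever the output gives mass at least $2/3$ to unfinished points. It remains to find $U$ for which this has probability greater than $1/2$.

Fix the seed of the method and draw $U$ from the rotation-invariant distribution. We may assume that the method makes exactly $q-1$ calls and is defined on all sequences of answers. Let $F^{[i]}$ be defined like $F$, with $\Gamma$ replaced by $x\mapsto\Pi_i\Gamma(\Pi_ix)$. This map depends only on $u_1,\dots,u_i$.

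Consider the auxiliary run in which the $i$th call is answered with $F^{[i]}$. Its $i$th query $\tilde y_i$ depends only on $u_1,\dots,u_{i-1}$, and its output $\tilde\pi$ depends only on $u_1,\dots,u_{q-1}$. Given $u_1,\dots,u_{i-1}$, each $u_l$ with $l\ge i$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality gives

$$\Pr\{|\langle u_l,\tilde y_i\rangle|\ge r/2\}\le\eta:=\frac{4D^2}{r^2(d-q)}\qquad(l\ge i).$$

In the same way, the expected $\tilde\pi$-mass of the points that are not unfinished is at most $\eta$. By the union bound and Markov's inequality, the following two statements both hold with probability at least $1-(q^2+3)\eta$:

(i) $|\langle u_l,\tilde y_i\rangle|<r/2$ for all $i<q$ and $l\ge i$;

(ii) $\tilde\pi$ gives mass at least $2/3$ to unfinished points.

Under (i), Lemma 4.2(b) shows that $F$ and $F^{[i]}$ agree on a neighborhood of $\tilde y_i$ for each $i$. By induction, the true run then coincides with the auxiliary run.

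Choose $d>q$ so large that $(q^2+3)\eta<1/2$. Averaging over the seed and applying Fubini's theorem gives the required $U$. ∎

THEOREM 4.5. *Let $L,D,\varepsilon,\rho>0$ and $m\in[0,\infty]$, and consider maps satisfying* (C.1) *and* (C.2).

(a) *If $LD^3/\varepsilon\ge c^{-2}$, the complexity of* (E) *lies between two absolute positive multiples of* (2).

(b) *If $LD^2/\rho\ge c^{-2}$, the complexity of* (P) *lies between two absolute positive multiples of* (3).

*The upper bounds are attained by a deterministic method. The lower bounds hold for randomized methods, even if $C$ is a ball and a Minty solution is known to exist.*

*Proof.* The upper bounds are Theorem 3.5. For the lower bounds we use the notation (14). In case (a), take

$$B=\max\big\{1,\lfloor\min\{cM,(c^2K)^{2/3}\}\rfloor\big\},\qquad n=\big\lfloor(c^2K/B^{3/2})^{2/5}\big\rfloor,\qquad\theta=\frac{\varepsilon B}{cD^2}.$$

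Then $n\ge1$, $B=\Omega(\kappa)$, and (23) holds. By Proposition 4.4, the complexity is at least

$$Bn\ge\tfrac12(c^2KB)^{2/5}=\Omega((K\kappa)^{2/5}).$$

In case (b), take

$$B=\max\big\{1,\lfloor\min\{(cM)^2,c^2K\}\rfloor\big\},\qquad n=\big\lfloor(c^2K/B)^{2/5}\big\rfloor,\qquad\theta=\frac{\rho\sqrt B}{cD}.$$

Again $n\ge1$, $B=\Omega(\kappa)$, and (23) holds. The complexity is at least

$$Bn\ge\tfrac12(c^2K)^{2/5}B^{3/5}=\Omega(K^{2/5}\kappa^{3/5}).\qquad∎$$

COROLLARY 4.6. *Under the hypotheses of Theorem* 4.5, *the exact NPE method is optimal up to an absolute constant for* (E) *if $m\ge L^{2/3}\varepsilon^{1/3}$, and for* (P) *if $m\ge(L\rho)^{1/2}$.*

*Proof.* Under these conditions, the minima in (2) and (3) are attained by their second terms. These terms bound the cost of the exact NPE method, by Theorem 3.5 applied with $m=\infty$. ∎

## 5. Final remarks.

Our results count oracle calls, and subproblem (7) may be nonmonotone and hard to solve. This can be avoided whenever the first term attains the minimum in (2) or (3). Replace $L\|y-x\|$ by $\max\{\bar\mu,L\|y-x\|\}$ in (7) and (8). Every subproblem is then strongly monotone. The only estimate lost is $1/\lambda_k\le20La_k$, which the proof of Theorem 3.5 does not need in that range.

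For $n=1$, the map $\Gamma$ is a gradient. In the range of Corollary 4.6 one may take $n=1$ in the proof of Theorem 4.5, so the NPE method is optimal there even among methods designed for gradient maps. For $n>1$ the construction uses the asymmetry of $R'$. We have not determined the complexity for hypomonotone saddle point operators in the intermediate range.

## Appendix.

*Proof of Lemma* 4.1(d). For $w$ in a bounded set, the integral in (17) extends over a bounded interval, and its integrand is Lipschitz in $w$ uniformly in $t$. The integrand is continuously differentiable near $w$ unless $t\in\{w_1,\dots,w_n\}$. By dominated convergence, $V_k$ is twice continuously differentiable and $V_k''(w)[h,h]=\int_0^\infty f_k(t)\,dt$, where

$$f_k(t)=6(1-S_k(t))_+^2\sum_{l\le k,\ w_l>t}h_l^2\;-\;24(1-S_k(t))_+\Big(\sum_{l\le k}(w_l-t)_+h_l\Big)^2.$$

Fix $t$, and let $I\ge0$ be the largest index with $S_I(t)<1$. Both sums may be restricted to $l\le\min\{k,I\}$ without changing $f_k(t)$. Denote the restricted sums by $\alpha_k$ and $b_k$, respectively, and put

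$$E(t)=\sum_{l:\ w_l-1<t<w_l}h_l^2.$$

Every $l\le I$ satisfies $w_l-1<t$. Hence $(\alpha_k)$ increases from zero to at most $E(t)$. The sequence $(b_k)$ starts at zero, and by the Cauchy–Schwarz inequality its total variation is at most $(S_I(t)E(t))^{1/2}\le E(t)^{1/2}$. If $\bar b_k$ denotes its variation up to index $k$, then $|b_k^2-b_{k-1}^2|\le\bar b_k^2-\bar b_{k-1}^2$. So $(b_k^2)$ also has total variation at most $E(t)$.

Multiplying a sequence that starts at zero by a nonincreasing sequence with values in $[0,1]$ at most doubles its total variation. Therefore

$$\sum_{k=1}^n|f_k(t)-f_{k-1}(t)|\le2(6+24)E(t)=60E(t).$$

Since $\int_0^\infty E(t)\,dt\le\|h\|^2$, we obtain

$$\|R''(w)[h,h]\|\le\sum_{k=1}^n|R_k''(w)[h,h]|\le60\|h\|^2.$$

Polarization and the parallelogram law give $\|R''(w)[h,h']\|\le60$ for all unit vectors $h,h'$. This proves the claim. ∎
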